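# SUBLINEAR STREAMING CLUSTERING CANNOT BEAT BELIEF PROPAGATION IN HIGH-DEGREE BLOCK MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Power iteration can cluster a graph that is too large to store, provided the communities are visible in its spectrum. Can a cleverer streaming algorithm find weaker communities? We answer this for Stochastic Block Models with $n$ vertices, a fixed number $K$ of communities, constant signal-to-noise ratio, and average degree $d=\omega(\log n)$. If an algorithm makes $r$ passes with $M$ bits of memory and $rM=o(nd)$, then its accuracy is asymptotically at most that predicted by the state evolution of belief propagation with vanishing side information. The bound is unconditional, allows unlimited computation, and holds even when the edges arrive in a random order that is repeated in each pass.

In the symmetric model with signal-to-noise ratio $\lambda$, this places a sharp memory barrier at the Kesten–Stigum threshold. For $|\lambda|>1$, power iteration achieves weak recovery with $O(\log n)$ passes and $O(n\log n)$ bits. For $|\lambda|<1$, weak recovery requires $rM=\Omega(nd)$, although a stored graph permits it whenever $\lambda^2>4\log K/(K-1)$. When the communities have distinct expected degrees, the accuracy bound is tight at all but countably many signal strengths.

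## 1 INTRODUCTION

The paper *Approximate Multi-Matrix Multiplication for Streaming Power Iteration Clustering* [AMMM] runs the algorithm of Mukherjee & Zhang (2024) on an edge stream in sublinear space. Like every spectral method, it needs the signal eigenvalue to stand out from the noise. This requirement is not statistical: with enough communities, exhaustive search succeeds far below the spectral threshold (Abbe & Sandon, 2018; Banks et al., 2016).

Decelle et al. (2011) conjectured that no efficient algorithm closes this gap, and more generally that none outperforms belief propagation. The rigorous evidence concerns restricted forms of computation, such as low-degree polynomials and first-order methods. A streaming algorithm has no such form, since it may do exponential work after every edge. We show that it nevertheless obeys the conjectured limit.

**Our Contribution.** Throughout, $K$ and the signal-to-noise ratio are fixed, and $d=\omega(\log n)$.

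- **Lower Bound (Theorem 5.1):** For any community proportions and any connectivity pattern, no algorithm with $rM=o(nd)$ beats state evolution with vanishing side information.
- **Optimal Accuracy (Theorem 5.2):** If expected degrees are distinct, then at all but countably many signal strengths the bound is attained to within any $\varepsilon$ using $O(1)$ passes and $O(n\log^2 n)$ bits.
- **Sharp Threshold (Theorem 5.3):** In the symmetric model, the threshold of power iteration cannot be lowered unless $rM=\Omega(nd)$.

The algorithms adapt known ones, and the new result is the lower bound. Its proof splits the stream among many players and establishes two facts about their transcript.

1. If the transcript knows only a fraction $Q$ of the noise that is relevant to a typical vertex, then it reveals no more about that vertex than a Gaussian channel of strength $Q$.
2. A short transcript can know that fraction only if it determines a list of $e^{o(n)}$ estimates, one of which has overlap $Q$ with the labels.

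These facts reproduce state evolution as an inequality. A stopping argument then shows that the transcript never crosses a region where the inequality fails.

## 2 NOTATIONS, MODEL, AND GOAL

Fix $K\ge2$, a probability vector $\pi\in(0,1)^K$, and a symmetric matrix $\Gamma\in\mathbb R^{K\times K}$. Put $\gamma=\max|\Gamma_{ab}|$. Let $q=q_n\in(0,1/2]$, $\sigma^2=q(1-q)$ and $d=nq$, and assume $d/\log n\to\infty$. The labels $z_1,\dots,z_n$ are i.i.d. with law $\pi$. Given $z$, the edges are independent, with

$$A_{ij}\sim\mathrm{Bernoulli}(p_{ij}),\qquad p_{ij}=q+\sigma\,\Gamma_{z_iz_j}/\sqrt n .$$

The graph has about $nd/2$ edges. We write $P_z$ for its law given $z$, and $P_0$ for the law of $G(n,q)$. The matrix $Z\in\{0,1\}^{n\times K}$ has rows $e_{z_i}^\top$.

The *symmetric model* has uniform $\pi$ and $\Gamma=\lambda(KI-\mathbf 1\mathbf 1^\top)$. Here $\lambda=(p_{\rm in}-p_{\rm out})(n/K)/(\sigma\sqrt n)$, which is asymptotically the operator signal-to-noise ratio of [AMMM].

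The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\preceq$ the positive semidefinite order, and $o_P(1)$ a term that tends to zero in probability. Implicit constants may depend on any fixed parameter.

**Centered model.** Let $\kappa=1/(\sigma\sqrt n)\le\sqrt{2/d}$. Define symmetric matrices with zero diagonal by

$$Y_{ij}=\kappa(A_{ij}-q),\qquad W_{ij}=\kappa(A_{ij}-p_{ij})=Y_{ij}-\Gamma_{z_iz_j}/n .$$

All entries are bounded by $\kappa$. Given $z$, the $W_{ij}$ with $i<j$ are independent and centered, with variance $(1+O(\kappa))/n$.

**Streams.** The edges arrive in a uniformly random order, which is the same in each of $r$ passes. The algorithm knows the model parameters and has a free read-only random string. It keeps $M$ bits between arrivals and is otherwise unrestricted. Its output $\hat z\in[K]^n$ is a function of its final state and its random string. A lower bound in this model also applies to algorithms that must handle every order, or deletions.

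**Goal: label recovery.** The *accuracy* of $\hat z$ is the fraction of correct labels, maximized over permutations of $[K]$. In the symmetric model, *weak recovery* means accuracy at least $1/K+c$ with probability $1-o(1)$, for some constant $c>0$. We also consider the average $\frac1n\sum_i g(\hat z_i,z_i)$ of any fixed payoff $g:[K]^2\to\mathbb R$. This covers, for example, recovery of the largest community alone.

## 3 STATE EVOLUTION, BARRIERS, AND THE KESTEN–STIGUM THRESHOLD

We recall state evolution (Bayati & Montanari, 2011; Lesieur et al., 2017). For a $K\times K$ matrix $Q\succeq0$, draw one label $z_0\sim\pi$ and observe

$$y_Q=Q\Gamma e_{z_0}+N(0,Q).$$

The posterior of $z_0$ is $\mu_Q=f_Q(y_Q)$, where

$$f_Q(y)_a\ \propto\ \pi_a\exp\big((\Gamma y)_a-\tfrac12(\Gamma Q\Gamma)_{aa}\big).$$

Define

$$\Psi(Q)=\mathbb E\,\mu_Q\mu_Q^\top,\qquad \mathrm{Acc}(Q)=\mathbb E\max_a\mu_Q(a),\qquad V_g(Q)=\mathbb E\max_a\sum_b g(a,b)\mu_Q(b).$$

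All three are continuous in $Q$. *State evolution* is the sequence $Q_0=0$, $Q_{t+1}=\Psi(Q_t)$. Giving every vertex the side information $y_{\varepsilon I}$ changes the recursion to $Q\mapsto\Psi(Q)+\varepsilon I$. We call $Q\succeq0$ a **barrier** if $\Psi(Q)\prec Q$.

**Lemma 3.1** (The limit of state evolution). *The maps $\Psi$, $\mathrm{Acc}$ and $V_g$ are nondecreasing. For $\varepsilon>0$, the iterates of $Q\mapsto\Psi(Q)+\varepsilon I$ from $0$ converge to a barrier $Q^\varepsilon$. As $\varepsilon\downarrow0$, these barriers decrease to a fixed point $Q_*$ of $\Psi$, and $Q_*\preceq Q$ for every barrier $Q$.*

**Lemma 3.2** (Below the threshold). *In the symmetric model with $|\lambda|<1$, we have $\mathrm{Acc}(Q_*)=1/K$.*

Both lemmas are proved in Appendix C.

## 4 WHAT A SHORT TRANSCRIPT REVEALS

### 4.1 SETUP AND STOPPED PROTOCOLS

Fix sequences of positive integers $L\to\infty$ and $\ell$ such that

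$$k=L^{10},\qquad B=L^{15},\qquad B\log n=o(d),\qquad k\ell=o(nd). \tag{1}$$

A *coloring* divides the pairs of vertices into $B$ blocks. For a symmetric matrix $X$, let $X^b$ keep the entries in block $b$ and set the others to zero. Define

$$\nu_i(X,x)=\Big(\sum_b (X^bx)_i^2\Big)^{1/2},\qquad H=B\max_b\|Y^b\|^2,$$

$$\Delta=\sup_{x\in[-1,1]^n}\ \frac1n\sum_i\Big(\nu_i(W,x)-\frac{\|x\|}{\sqrt n}\Big)_+ .$$

Note that $\nu_i$ is a seminorm in each argument.

**Lemma 4.1** (Good colorings). *There is a sequence $\eta_n\to0$ such that a uniformly random coloring is* good *with probability $1-o(1)$. This means that every vertex lies in at most $2n/B$ pairs of each block, $\mathbb EH\le\sqrt L$, and $\mathbb E\Delta\le\eta_n$. The expectations are over $(z,A)$.*

The proof is in Appendix C. Fix a good coloring, and give player $b$ the entries of $A$ in block $b$.

A *protocol* is a binary tree of depth $\ell$. At each internal node, a designated player selects a child as a function of that player's block. The inputs reaching a node $\tau$ form a product set over the blocks, which we also call $\tau$. Therefore

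$$P_{\tau,z}=P_z(\,\cdot\mid\tau)\quad\text{and}\quad P_{\tau,0}=P_0(\,\cdot\mid\tau)$$

are product measures over the blocks. We write $\mathbb E_{\tau,z}$ for expectation under $P_{\tau,z}$.

Let $R$ be a sample of $\lceil n/L\rceil$ i.i.d. uniform vertices, independent of $(z,A)$. A *stopping rule* marks a set of nodes, including all leaves, as a function of $(R,z_R)$. Let $\tau_*$ be the first marked node on the path of $A$. An event is *observable* if it is determined by $(\tau_*,R,z_R)$.

Let $J$ be a further independent uniform vertex, and let $\mathcal G$ be the $\sigma$-field generated by $(z,R,\tau_*,J)$. We use two facts repeatedly.

- For fixed $(z,R)$, the possible values of $\tau_*$ partition the inputs. So the law of $A$ given $\mathcal G$ is $P_{\tau_*,z}$.
- For $i\notin R$, the marking does not depend on $z_i$. So the law of $z_i$ given $(z_{-i},R,\tau_*)$ is
$$\mu_i(a)\ \propto\ \pi_aP_{z^{i\to a}}(\tau_*),\tag{2}$$
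where $z^{i\to a}$ is $z$ with label $i$ changed to $a$. We also define $\mu_i$ by (2) when $i\in R$.

Finally, define

$$w_i^b=Z^\top W^be_i\in\mathbb R^K,\qquad \varphi^b=\mathbb E[w_J^b\mid\mathcal G],\qquad \varphi=\sum_b\varphi^b,\qquad \alpha=\sum_b\varphi^b(\varphi^b)^\top .$$

The matrix $\alpha$ measures how much of the noise relevant to vertex $J$ is known to the transcript.

### 4.2 THE ONE-VERTEX BOUND

**Lemma 4.2** (Conditional products). *For each $b$, let $\xi_b$ be a complex function of $z$, $J$ and block $b$, with mean zero given $(z,J)$. Suppose that $\xi_b=\delta^\top w_J^b+\rho_b$, where $\delta\in\mathbb C^K$ is a bounded function of $(z,J)$ and $\sum_b\mathbb E|\rho_b|^2\to0$. Then*

$$\mathbb E\Big[\prod_b(1+\xi_b)\ \Big|\ \mathcal G\Big]=\exp\big(\delta^\top\varphi-\tfrac12\delta^\top\alpha\delta\big)+o_P(1).$$

*Proof.* A bar denotes conditional expectation given $\mathcal G$. By conditional independence, the left side is $\prod_b(1+\delta^\top\varphi^b+\bar\rho_b)$.

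Since $\kappa^2=o(1/B)$, we have $\mathbb E\|w_J^b\|^2=O(1/B)$ and $\mathbb E\|w_J^b\|^4=O(1/B^2)$. Also $\mathbb E\|\sum_bw_J^b\|^2=O(1)$. By Jensen's inequality, $\varphi$ and $\sum_b\|\varphi^b\|^2$ are bounded in probability, and $\max_b\|\varphi^b\|=o_P(1)$.

Given $(z,J)$, the $\rho_b$ are independent and centered, so $\sum_b\rho_b\to0$ in $L^2$. Jensen's inequality gives $\sum_b\bar\rho_b=o_P(1)$ and $\sum_b|\bar\rho_b|^2=o_P(1)$. Now apply $\log(1+x)=x-x^2/2+O(|x|^3)$ to each factor. $\square$

**Proposition 4.3** (Gaussian domination). *Fix $Q\succeq0$ and suppose $\Pr(\alpha\preceq Q)\to1$. For every continuous convex $F$ on the simplex and every sequence of observable events $E$,*

$$\mathbb E\big[1_EF(\mu_J)\big]\le\Pr(E)\,\mathbb EF(\mu_Q)+o(1).$$

*Proof.* **Step 1: posterior odds.** Put $O(a)=\mu_J(a)/\mu_J(z_J)$ and $\delta_a=\Gamma(e_a-e_{z_J})$. By (2), $O(a)=(\pi_a/\pi_{z_J})\,\mathbb E[\Lambda_a\mid\mathcal G]$, where

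$$\Lambda_a=\frac{dP_{z^{J\to a}}}{dP_z}=\prod_{j\ne J}\Big(1+\frac{\sigma^2}{p_{Jj}(1-p_{Jj})}\,(\delta_a)_{z_j}W_{Jj}\Big).$$

We have $\mathbb E\Lambda_a^2=O(1)$, so the vector $O$ is bounded in $L^2$.

Write the product of the factors in block $b$ as $1+\delta_a^\top w_J^b+\rho_b$. The displayed fraction is $1+O(\kappa)$, and distinct multilinear monomials in the $W_{Jj}$ are orthogonal. Hence $\mathbb E\rho_b^2=O(\kappa^2/B+1/B^2)$. Lemma 4.2 gives

$$O(a)=\frac{\pi_a}{\pi_{z_J}}\exp\big(\delta_a^\top\varphi-\tfrac12\delta_a^\top\alpha\delta_a\big)+o_P(1).$$

**Step 2: raising $\alpha$ to $Q$.** Let $\alpha'=\alpha$ if $\alpha\preceq Q$, and $\alpha'=Q$ otherwise. Given $\mathcal G$, draw $\zeta\sim N(0,Q-\alpha')$. Set $\chi=\varphi+\zeta$ and

$$O^+(a)=O(a)\exp\big(\delta_a^\top\zeta-\tfrac12\delta_a^\top(Q-\alpha')\delta_a\big).$$

Then $\mathbb E[O^+\mid\mathcal G]=O$, the vector $O^+$ is bounded in $L^2$, and

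$$O^+(a)=\frac{\pi_a}{\pi_{z_J}}\exp\big(\delta_a^\top\chi-\tfrac12\delta_a^\top Q\delta_a\big)+o_P(1).\tag{3}$$

The main term in (3) is exactly the posterior odds in the channel $y_Q$ when the label is $z_J$ and the noise is $\chi$.

**Step 3: the law of $\chi$.** Fix $\omega\in\mathbb R^K$. Following the product device of McLeish (1974), let $U_i=\prod_b(1+\mathrm i\,\omega^\top w_i^b)$. Given $z$, each $U_i$ has mean $1$ and bounded second moment. Lemma 4.2 with $\delta=\mathrm i\omega$ yields

$$\mathbb E\big[e^{\mathrm i\omega^\top\chi}\mid\mathcal G\big]=e^{\mathrm i\omega^\top\varphi-\omega^\top(Q-\alpha')\omega/2}=e^{-\omega^\top Q\omega/2}\,\mathbb E[U_J\mid\mathcal G]+o_P(1).$$

The error is bounded in $L^2$, so it tends to zero in $L^1$.

Given $z$, the variable $U_i$ depends only on the pairs containing $i$, and any nonempty set of pairs lies in at most two such stars. The Hoeffding decomposition therefore gives $\mathrm{Var}\big(\sum_{i:z_i=a}U_i\mid z\big)\le2\sum_i\mathrm{Var}(U_i\mid z)=O(n)$. Thus $\frac1n\sum_{i:z_i=a}U_i\to\pi_a$ in $L^2$. Since $E\in\mathcal G$ and $E$ does not involve $J$,

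$$\mathbb E\big[1_E1_{z_J=a}\,e^{\mathrm i\omega^\top\chi}\big]=\Pr(E)\,\pi_a\,e^{-\omega^\top Q\omega/2}+o(1).$$

By passing to subsequences we may assume that $\Pr(E)$ converges. If its limit is zero, the proposition is trivial. Otherwise, conditionally on $E$, the pair $(z_J,\chi)$ converges in law to $\pi\otimes N(0,Q)$.

**Step 4: convexity.** For positive vectors $o$, let $\tilde F(o)=\|o\|_1F(o/\|o\|_1)$. This function is continuous and convex, and grows at most linearly. If a label $a$ is drawn from a positive probability vector $\mu$, then the mean of $\tilde F(\mu/\mu(a))=F(\mu)/\mu(a)$ is $KF(\mu)$.

Apply this identity first to (2), using $\Pr(J\in R)\to0$, and then to the Gaussian channel:

$$K\,\mathbb E[1_EF(\mu_J)]=\mathbb E[1_E\tilde F(O)]+o(1)\le\mathbb E[1_E\tilde F(O^+)]+o(1)=K\Pr(E)\,\mathbb EF(\mu_Q)+o(1).$$

The inequality is Jensen's. The last equality uses (3), Step 3, and uniform integrability. $\square$

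### 4.3 A SHORT TRANSCRIPT DETERMINES A SHORT LIST

So far we have not used the length of the transcript. For $u\in[-1,1]^n$ and a unit vector $\theta\in\mathbb R^K$, define the *score*

$$S(u,\theta)=\frac1n\sum_i\big(2u_i\theta_{z_i}-u_i^2\big).$$

It measures how much $u$ improves on the zero vector as an estimate of $Z\theta$.

**Proposition 4.4** (Lists). *Each node $\tau$ has a nonempty list $\mathcal L(\tau)\subset[-1,1]^n$ of size $\exp(O(n/L^4))$, not depending on $z$ or $R$, with the following property. For every stopping rule and every fixed unit vector $\theta$,*

$$\theta^\top\alpha\theta\le\max_{u\in\mathcal L(\tau_*)}S(u,\theta)+o_P(1).$$

*Proof.* **Step 1: regular pairs.** Call $(\tau,z)$ *regular* if

$$\log\frac1{P_z(\tau)}\le L\ell,\qquad \mathrm{KL}(P_{\tau,z}\,\|\,P_{\tau,0})\le Ln,\qquad \mathbb E_{\tau,z}H\le L .$$

At $(\tau_*,z)$, the mean of the first quantity is an entropy, so it is at most $\ell$. By the chain rule, the mean of the second is at most $\mathbb E\,\mathrm{KL}(P_z\|P_0)\le\gamma^2n/2$. The mean of the third is at most $\sqrt L$. By Markov's inequality, $(\tau_*,z)$ is regular with probability $1-o(1)$.

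For a regular pair, put

$$N=N_{\tau,z}=\sum_b(\mathbb E_{\tau,z}Y^b)^2\succeq0 .$$

Jensen's inequality gives $\|N\|\le L$. Since $P_z$ is a product over pairs, superadditivity of relative entropy and Pinsker's inequality give $2\sum_{i<j}(\mathbb E_{\tau,z}A_{ij}-p_{ij})^2\le L\ell$. By (1), for large $n$,

$$\operatorname{tr}N=\|\mathbb E_{\tau,z}Y\|_F^2\le4L\ell/d+2\gamma^2\le Ln/k,\qquad\text{so}\qquad\|N\|_F^2\le L^2n/k .$$

**Step 2: the list.** Let $\mathrm{clip}$ be the projection onto $[-1,1]^n$, and let $\mathcal B$ be the Euclidean ball of radius $2L\sqrt n$. Put $\rho=\sqrt n/(4L)$ and

$$\mathcal U(\tau)=\{\mathrm{clip}(N_{\tau,z'}v):\ (\tau,z')\text{ regular},\ v\in\mathcal B\}.$$

This set depends only on $\tau$. Let $\mathcal L(\tau)$ consist of $0$ and a maximal family $u_1,\dots,u_m\in\mathcal U(\tau)$ with pairwise distances greater than $4\rho$. To bound $m$, we show that $N_{\tau,z'}$ can be estimated from data that carry little information about $z'$.

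Given a product measure over the blocks, consider the following experiment. Pick a uniform block $b$, draw two independent copies $Y^b,Y'^b$ of it, and form $BY^bY'^b$. Let $\hat N$ be the average of $k$ independent repetitions.

Write $u_j=\mathrm{clip}(Nv)$ with $N=N_{\tau,z'}$, and run the experiment under $P_{\tau,z'}$. Each repetition has mean $N$, and its expected squared operator norm is at most $L^2$. Hence

$$\mathbb E\|(\hat N-N)v\|^2\le4L^4n/k,\qquad \mathbb E\|\hat N\|_F^2\le2L^2n/k .$$

For $L\ge4$, Markov's inequality shows that the event

$$E_j=\big\{\|\hat N\|_F^2\le8L^2n/k\ \text{ and }\ \mathrm{dist}(u_j,\mathrm{clip}(\hat N\mathcal B))\le\rho\big\}$$

has probability at least $1/2$.

Now run the experiment under $P_{\tau,0}$, which does not depend on $j$. Relative entropy adds over the blocks, so the relative entropy between the two experiments is at most $2k\cdot Ln/B=2n/L^4$. If $P(E)\ge1/2$, then data processing gives $P'(E)\ge\frac14e^{-2\mathrm{KL}(P\|P')}$. So in this one experiment, every $E_j$ has probability at least $\frac14e^{-4n/L^4}$.

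On the other hand, few of the $E_j$ can occur together. Sudakov's inequality says that a set of Gaussian width $w$ is covered by $\exp(O(w^2/\rho^2))$ balls of radius $\rho$ (Vershynin, 2018, §7.4). The width of $\hat N\mathcal B$ is at most $2L\sqrt n\|\hat N\|_F$, and $\mathrm{clip}$ is a contraction. So when $\|\hat N\|_F^2\le8L^2n/k$, the set $\mathrm{clip}(\hat N\mathcal B)$ is covered by $\exp(O(nL^6/k))=\exp(O(n/L^4))$ such balls. Each center is within $2\rho$ of at most one $u_j$.

Summing the probabilities of the $E_j$ now gives $m\le\exp(O(n/L^4))$.

**Step 3: a good member of the list.** Suppose that $(\tau_*,z)$ is regular. Let $x=Z\theta\in[-1,1]^n$ and $N=N_{\tau_*,z}$. Let $u$ minimize

$$\|u\|^2+L(x-u)^\top N(x-u)\qquad\text{over }u\in[-1,1]^n .$$

The projected-gradient optimality condition is $u=\mathrm{clip}(LN(x-u))$, so $u\in\mathcal U(\tau_*)$. The directional derivative from $u$ toward $x$ is nonnegative, which gives

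$$0\le L(x-u)^\top N(x-u)\le\langle u,x-u\rangle\le n/4 .\tag{4}$$

In particular, $\|u\|^2/n\le S(u,\theta)$. The score is $(4/\sqrt n)$-Lipschitz in $u$, so by maximality some member of $\mathcal L(\tau_*)$ has score at least $\|u\|^2/n-4/L$.

It remains to compare $\alpha$ with $\|u\|$. Write $\bar W=\mathbb E_{\tau_*,z}W$ and $\bar Y=\mathbb E_{\tau_*,z}Y$. Then

$$\sqrt{\theta^\top\alpha\theta}=\nu_J(\bar W,x)\le\nu_J(\bar W,u)+\nu_J(\bar Y,x-u)+\nu_J(Y-W,x-u).$$

We bound the three terms in turn.

- By Jensen's inequality, the mean over $J$ of $\big(\nu_J(\bar W,u)-\|u\|/\sqrt n\big)_+$ is at most $\mathbb E_{\tau_*,z}\Delta=o_P(1)$.
- The mean square of the second term over $J$ is $(x-u)^\top N(x-u)/n\le1/(4L)$, by (4).
- The entries of $Y-W$ are at most $\gamma/n$ in absolute value, so the third term is at most $4\gamma/\sqrt B$.

Since $\|u\|\le\sqrt n$, we conclude that $\theta^\top\alpha\theta\le\|u\|^2/n+o_P(1)$. $\square$

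## 5 FROM TRANSCRIPTS TO STREAMING CLUSTERING

### 5.1 MAIN STREAMING THEOREM

**Theorem 5.1** (State evolution bounds every sublinear algorithm). *In the model of §2, fix $K,\pi,\Gamma$ and let $d/\log n\to\infty$. Consider any $r$-pass, $M$-bit algorithm with $rM=o(nd)$. For every payoff $g$ and every $c>0$,*

$$\Pr\Big(\frac1n\sum_ig(\hat z_i,z_i)>V_g(Q_*)+c\Big)\to0 .$$

*In particular, its accuracy is at most $\mathrm{Acc}(Q_*)+o_P(1)$.*

*Proof.* The second claim follows from the first by a union bound over the $K!$ permutations. By Lemma 3.1, it suffices to prove the first claim with $Q_*$ replaced by an arbitrary barrier $Q$. Fix $\varepsilon>0$ with $\Psi(Q)\preceq Q-4\varepsilon I$.

**Step 1: reduction to a protocol.** Let $L\to\infty$ so slowly that (1) holds with $\ell=BrM$. Generate the order by giving every pair an independent uniform time in $[0,1]$. Color each pair according to which of $B$ equal intervals contains its time. By Lemma 4.1, this coloring is good with probability $1-o(1)$.

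It is therefore enough to treat an arbitrary fixed choice of times with a good coloring, and an arbitrary fixed random string. The players simulate the algorithm by announcing its state at the end of every interval in every pass. This is a protocol of depth $\ell$ whose leaf determines $\hat z$.

**Step 2: the stopping rule.** Choose a finite set $\Theta$ of unit vectors such that every unit $v\in\mathbb R^K$ has $\langle v,\theta\rangle^2>1-\varepsilon/\|Q\|$ for some $\theta\in\Theta$. Then

$$\theta^\top\alpha\theta\le\theta^\top Q\theta-\varepsilon\ \text{ for all }\theta\in\Theta\quad\Longrightarrow\quad\alpha\preceq Q.\tag{5}$$

Indeed, $\alpha-Q\succeq-\|Q\|I$. If it had a positive eigenvalue, then a $\theta$ close to the corresponding eigenvector would give $\theta^\top(\alpha-Q)\theta>-\varepsilon$.

Let $\hat S(u,\theta)$ be the score averaged over the sample $R$ in place of all vertices. *Flag* a node $\tau$ if

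$$\hat S(u,\theta)>\theta^\top Q\theta-2\varepsilon\qquad\text{for some }u\in\mathcal L(\tau),\ \theta\in\Theta .$$

Mark the leaves and every node that has a flagged child. This is a stopping rule.

The full path of $A$ is independent of $R$. Together with the children of its nodes, it contains at most $2\ell+1$ nodes. For each $(u,\theta)$, Hoeffding's inequality gives $\Pr(|\hat S-S|>1/L)\le2e^{-n/(8L^3)}$. The lists have size $\exp(O(n/L^4))$, so with probability $1-o(1)$,

$$|\hat S(u,\theta)-S(u,\theta)|\le1/L\quad\text{for all }\theta\in\Theta\text{ and all }u\text{ in the lists of these nodes.}\tag{6}$$

**Step 3: the stopped transcript lies below the barrier.** If $\tau_*$ is the root, then $\alpha=0$. Otherwise its parent is unmarked, so $\tau_*$ is not flagged. In that case (6) and Proposition 4.4 give $\theta^\top\alpha\theta\le\theta^\top Q\theta-2\varepsilon+o_P(1)$ for every $\theta\in\Theta$. By (5), $\Pr(\alpha\preceq Q)\to1$, so Proposition 4.3 applies.

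**Step 4: early stopping is unlikely.** If $\tau_*$ is not a leaf, let $(u,\theta)$ be the first pair, in a fixed ordering, that flags one of its children. This pair is a function of $(\tau_*,R,z_R)$. Let $E_\theta$ be the observable event that we stop early with this $\theta$. By (6),

$$\mathbb E[1_{E_\theta}S(u,\theta)]\ge\Pr(E_\theta)\,(\theta^\top Q\theta-2\varepsilon)-o(1).$$

By (2) and Proposition 4.3, however,

$$\begin{aligned}\mathbb E[1_{E_\theta}S(u,\theta)]&=\mathbb E\big[1_{E_\theta}(2u_J\,\theta^\top\mu_J-u_J^2)\big]+o(1)\\&\le\mathbb E\big[1_{E_\theta}(\theta^\top\mu_J)^2\big]+o(1)\ \le\ \Pr(E_\theta)\,\theta^\top\Psi(Q)\theta+o(1).\end{aligned}$$

Thus $2\varepsilon\Pr(E_\theta)=o(1)$. Since $\Theta$ is finite, $\tau_*$ is a leaf with probability $1-o(1)$.

**Step 5: the output.** Let $E$ be the observable event that $\tau_*$ is a leaf and the average of $g(\hat z_i,z_i)$ over $R$ exceeds $V_g(Q)+c/2$. This sample average differs from the full average by $o_P(1)$. Apply (2) and Proposition 4.3 with $F(\mu)=\max_a\sum_bg(a,b)\mu(b)$:

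$$\Pr(E)\big(V_g(Q)+c/2\big)-o(1)\le\mathbb E[1_E\,g(\hat z_J,z_J)]\le\Pr(E)\,V_g(Q)+o(1).$$

Hence $\Pr(E)\to0$. Together with Step 4, this proves the theorem. $\square$

### 5.2 MATCHING $r$-PASS ALGORITHMS

**Theorem 5.2** (Optimal accuracy). *In the model of §2, let $\Gamma=s\Gamma_0$, where the entries of $\Gamma_0\pi$ are distinct. For all but countably many $s>0$ and every $\varepsilon>0$, some algorithm with $O(1)$ passes and $O(n\log^2n)$ bits has accuracy at least $\mathrm{Acc}(Q_*)-\varepsilon$ with probability $1-o(1)$.*

For these models, $\mathrm{Acc}(Q_*)$ is therefore the exact limit of algorithms with $rM=o(nd)$ once $d=\omega(\log^2n)$. The case $\Gamma_0=I$ is the two-probability model of [AMMM] with distinct community proportions.

**Theorem 5.3** (Sharp threshold). *Consider the symmetric model with $K,\lambda$ fixed and $d/\log n\to\infty$.*

1. *If $|\lambda|<1$, weak recovery requires $rM=\Omega(nd)$.*
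2. *If $|\lambda|>1$, power iteration achieves weak recovery with $O(\log n)$ passes and $O(n\log n)$ bits.*
3. *If $\lambda^2>4\log K/(K-1)$, one pass and $O(\min\{nd\log n,\,n^2\})$ bits suffice for weak recovery.*

*Proof.* For part 1, suppose that $rM/(nd)\to0$ along a subsequence. On that subsequence, Theorem 5.1 and Lemma 3.2 bound the accuracy by $1/K+o_P(1)$. Parts 2 and 3, and Theorem 5.2, are proved in Appendix B. $\square$

**Takeaway.** For $K\ge11$, the ranges in parts 1 and 3 overlap, and the overlap approaches all of $0<|\lambda|<1$ as $K$ grows. For constant $q$, the optimal product of passes and memory in that range is $\Theta(n^2)$. It falls to $O(n\log^2n)$ as soon as $|\lambda|>1$.

## 6 CONCLUSION

For a fixed number of communities and superlogarithmic degree, an algorithm can beat state evolution only if its passes times its memory is at least a constant fraction of the number of edges. The theorem does not bound running time when the graph can be stored, and it concerns estimation and not hypothesis testing. Natural next cases are a polynomially growing number of communities and streams that are reshuffled between passes.

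## A RELATED WORK

The closest results prove that approximate message passing is optimal within restricted classes. These include first-order methods with a fixed number of iterations (Celentano et al., 2020; Montanari & Wu, 2024) and constant-degree polynomials (Montanari & Wein, 2025). Low-degree evidence for the Kesten–Stigum threshold is given by Hopkins & Steurer (2017) and Sohn & Wein (2025). Theorem 5.1 restricts only memory and passes.

Simchowitz et al. (2018) and Kacham & Woodruff (2023) bound the number of matrix-vector products, or rounds of linear measurements, needed to find a spike. Dudeja & Hsu (2024) use communication complexity to prove bounds for memory-limited tensor PCA, and our reduction to a protocol is the same standard one. Garg et al. (2026) prove multi-pass memory–sample trade-offs for planted bicliques and sparse PCA. For streamed block models, Yun et al. (2014) give low-memory algorithms, and Wu et al. (2021) give lower bounds for local algorithms. We know of no earlier bound for general streaming algorithms that locates the boundary of the conjectured hard phase.

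The one-vertex calculation in §4.2 follows the idea of the cavity method. The covering argument in §4.3 is in the spirit of the low-complexity decompositions of Eldan (2018).

The upper bounds are included for completeness. State evolution for message passing is due to Bayati & Montanari (2011), with universality results by Wang et al. (2024). Our use of colors to avoid backtracking resembles the color coding of Hopkins & Steurer (2017). Part 2 of Theorem 5.3 rests on the spectral transition of Baik et al. (2005), and part 3 is a first-moment argument of the kind used by Banks et al. (2016).

## B STREAMING ALGORITHMS

We use two published bounds for a symmetric $n\times n$ matrix $X$ with zero diagonal and independent centered entries above it.

- **(N1)** If $|X_{ij}|\le\kappa$ and $\max_i\sum_j\mathbb EX_{ij}^2\le v$, then $\Pr(\|X\|>C\sqrt v+t)\le ne^{-t^2/(C\kappa^2)}$ for an absolute constant $C$ (Bandeira & van Handel, 2016).
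- **(N2)** If the variances are $(1+o(1))/n$ and the entries are $o(1/\sqrt{\log n})$, both uniformly, then $\|X\|\le2+o_P(1)$ (Benaych-Georges et al., 2020).

**Proof of Theorem 5.2.** Fix $r$. In this proof only, let $B=\lceil\log\log n\rceil$ and color the pair $ij$ by $c(ij)=i+j\bmod B$. For sets $S$ of at most $r-t$ colors, define $m_i^{0,S}=\pi$ and

$$y_i^{t,S}=\sum_{j:\,c(ij)\notin S}Y_{ij}\,m_j^{t-1,\,S\cup\{c(ij)\}},\qquad m_i^{t,S}=f_{Q_t}(y_i^{t,S}).$$

The output is $\hat z_i=\arg\max_am_i^{r,\emptyset}(a)$.

Each level is affine in $A$ and takes one pass. Each level amplifies errors by at most a polynomial factor, so $O(\log n)$ bits per number make rounding negligible. The memory is $O(nB^r\log n)=O(n\log^2n)$. By construction, $m^{t,S}$ does not depend on any pair whose color is in $S$.

*Claim.* For $t\ge1$ and any sequence of choices of $i\ne i'$ and $S,S'$, the pairs $(z_i,y_i^{t,S})$ and $(z_{i'},y_{i'}^{t,S'})$ converge jointly in law to independent copies of $(z_0,y_{Q_t})$.

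By a second-moment calculation, the claim gives a law of large numbers for averages over the vertices at level $t$. That law is trivial at level $0$, and we argue by induction.

Condition on $z$, and let $m(Y)$ stack all the messages. By (N1), $\max_b\|Y^b\|=O(1)$ except with probability $n^{-10}$. On this event, since each $f_{Q_t}$ is Lipschitz, every matrix $Y'$ satisfies

$$\|m(Y)-m(Y')\|\le B^{O(1)}\sum_{b,t,S}\|(Y-Y')^b\,m^{t,S}(Y')\|_F .$$

We use this twice. Let $\tilde m$ be the messages obtained after zeroing the rows and columns $i,i'$ of $Y$. They are bounded and independent of the zeroed entries, so $\mathbb E\|m-\tilde m\|^2\le B^{O(1)}$. Next, let $D_j$ subtract the mean over $A_{ij}$. Resampling that one entry gives $\mathbb E\|D_jm\|^2\le B^{O(1)}/n$.

For $c(ij)\notin S$, let $h_j$ be a fixed coordinate of $(m-\tilde m)_j^{t-1,S\cup\{c(ij)\}}$. It does not depend on $A_{ij}$. For $j\ne j'$, it follows that

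$$\mathbb E[W_{ij}h_jW_{ij'}h_{j'}]=\mathbb E[(W_{ij}D_{j'}h_j)(W_{ij'}D_jh_{j'})].$$

By Cauchy–Schwarz,

$$\mathbb E\Big(\sum_jW_{ij}h_j\Big)^2\le\frac2n\Big(\mathbb E\|h\|^2+\sum_j\mathbb E\|D_jh\|^2\Big)\le\frac{B^{O(1)}}n .$$

The mean part of $Y$ contributes at most $\frac\gamma n\sum_j|h_j|=o_P(1)$. We may therefore replace $m$ by $\tilde m$ in the sums defining $y_i^{t,S}$ and $y_{i'}^{t,S'}$, and drop the pair $ii'$.

Given $z$ and $\tilde m$, the two resulting sums are independent, and each has independent terms of size $O(\kappa)$. Only $O(n/B)$ terms are excluded by color. Use the law of large numbers at level $t-1$ and the identities

$$\mathbb E\,\mu_{Q_{t-1}}e_{z_0}^\top=\mathbb E\,\mu_{Q_{t-1}}\mu_{Q_{t-1}}^\top=Q_t .$$

They show that the first sum has mean $Q_t\Gamma e_{z_i}+o_P(1)$ and covariance $Q_t+o_P(1)$, and likewise for the second. Lindeberg's theorem proves the claim.

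Since $Q_r\succeq Q_1=\pi\pi^\top$ and the entries of $\Gamma\pi$ are distinct, ties in $\mu_{Q_r}$ have probability zero. So the accuracy converges to $\mathrm{Acc}(Q_r)$.

Now vary $s$, noting that $\Psi_s(Q)=\Psi_1(s^2Q)$ and $\mathrm{Acc}_s(Q)=\mathrm{Acc}_1(s^2Q)$. The limit $Q_\infty(s)=\lim_tQ_t(s)$ and the function $a(s)=\mathrm{Acc}_s(Q_\infty(s))$ are nondecreasing in $s$.

Up to a common factor, the coordinates of $\mu_{Q_1}$ are exponentials of one real variable with distinct rates. They are linearly independent, so $Q_\infty\succeq Q_2\succ0$. For $s'>s$, the matrix $Q=(s'/s)^2Q_\infty(s')$ thus satisfies $\Psi_s(Q)=Q_\infty(s')\prec Q$. Lemma 3.1 gives $\mathrm{Acc}_s(Q_*)\le a(s')$.

Hence $\mathrm{Acc}_s(Q_*)\le a(s)$ wherever the monotone function $a$ is continuous. At such $s$, take $r$ large enough. $\square$

**Proof of Theorem 5.3, part 2.** Assume $\lambda>1$; otherwise use $-Y$. Take a unit vector $\theta\perp\mathbf 1$ and put $v=Z\theta/\|Z\theta\|$. With high probability, $\|v\|_\infty=O(n^{-1/2})$ and $Y-W\succeq\lambda vv^\top-o(1)I$.

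For fixed $j$, the quantity $v^\top W^jv$ converges in probability to the $j$th semicircle moment. To see this, expand its mean over walks, in which every edge must be repeated. A walk shape with $\mathsf v$ vertices and $\mathsf e$ distinct edges contributes $O(n^{\mathsf v-\mathsf e-1}\kappa^{j-2\mathsf e})$. Only doubly traversed trees survive, and these give the Catalan numbers. In the second moment, intersecting pairs of walks contribute $O(1/n)$ and disjoint pairs factorize.

Let $T_j$ be the orthonormal polynomials of the semicircle law, so that $xT_j=T_{j+1}+T_{j-1}$. Test $Y$ on the vector $\sum_{j\le j_0}\lambda^{-j}T_j(W)v$. Letting $n\to\infty$ and then $j_0\to\infty$ gives

$$\lambda_{\max}(Y)\ge2/\lambda+\lambda(1-\lambda^{-2})-o_P(1)=\lambda+1/\lambda-o_P(1).$$

By (N2), with high probability the matrix $\frac12I+Y/(2\lambda+6)$ has spectrum in $[0,1]$ and top eigenvalue at least $1/2$. Apply it $O(\log n)$ times to a uniform point of $[-1,1]^n$. With high probability that point has overlap at least $1/n$ with the top eigenvector. All iterates then have norm at least $n^{-O(1)}$, so $O(\log n)$ bits per entry suffice.

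Rescaling the result gives $u$ with $\|u\|^2=n$ and $u^\top Yu\ge(2+c)n$ for a constant $c>0$. Put $\bar u=Z^\top u/n$. By (N2), $\bar u^\top\Gamma\bar u\ge c-o_P(1)$. So $\bar u_a-\bar u_{a'}\ge c'$ for some $a,a'$ and a constant $c'>0$.

Let $C=4/c'$. Give vertex $i$ the label $1$ with probability $(1+\mathrm{clip}(u_i/C))/2$, and the label $2$ otherwise. Truncating $u$ at $\pm C$ changes each entry of $\bar u$ by at most $1/C$. Matching $1$ to $a$ and $2$ to $a'$ therefore gives accuracy at least $1/K+c'/(4C)-o_P(1)$. $\square$

**Proof of Theorem 5.3, part 3.** Store the graph. Among labelings $z'$ whose class sizes are $n/K\pm n^{2/3}$, output one that maximizes

$$\operatorname{sign}(\lambda)\sum_{i<j}Y_{ij}\big(K1_{z'_i=z'_j}-1\big).$$

With high probability $z$ is a candidate. Let $C=Z^\top Z'/n$ be the confusion matrix. Given $z$, the objective has mean $\frac{|\lambda|n}2(K^2\|C\|_F^2-1+o(1))$ and variance $\frac n2(K-1+o(1))$, and its terms are $O(\kappa)$.

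By Bernstein's inequality and a union bound, with high probability no candidate exceeds its mean by more than $n(\sqrt{(K-1)\log K}+o(1))$. The true labeling has value $n(|\lambda|(K-1)/2+o_P(1))$. Under the hypothesis on $\lambda$, the maximizer therefore has $K^2\|C\|_F^2\ge1+c$ for a constant $c>0$.

The matrix $KC$ is doubly stochastic up to $o(1)$. By Birkhoff's theorem, the accuracy is at least $\langle C,KC\rangle-o(1)\ge(1+c)/K-o(1)$. $\square$

## C DEFERRED PROOFS

**Proof of Lemma 3.1.** Let $Q\preceq Q'$, and observe $y_Q$ and $y_{Q'-Q}$ with the same label and independent noises. Their sum is a sufficient statistic and is distributed as $y_{Q'}$. In this coupling $\mu_Q=\mathbb E[\mu_{Q'}\mid y_Q]$, and Jensen's inequality gives the monotonicity.

The iterates of $Q\mapsto\Psi(Q)+\varepsilon I$ from $0$ are therefore increasing, and they are bounded by $(1+\varepsilon)I$. Their limit satisfies $Q^\varepsilon=\Psi(Q^\varepsilon)+\varepsilon I$, so it is a barrier. It is monotone in $\varepsilon$, and by continuity its limit as $\varepsilon\downarrow0$ is a fixed point.

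If $Q$ is a barrier, then $\Psi(Q)+\varepsilon I\preceq Q$ for small $\varepsilon$. All the iterates then stay below $Q$, so $Q_*\preceq Q$. $\square$

**Proof of Lemma 3.2.** Let $\Pi=I-\mathbf 1\mathbf 1^\top/K$, $Q=\pi\pi^\top+tI$ and $h=\lambda K\sqrt t$. Then $\mu_Q$ is the softmax of $hG+h^2e_{z_0}$, where $G\sim N(0,I)$. As $t\downarrow0$, Taylor's theorem gives

$$\mu_Q=\pi+(h/K)\Pi G+O\big(h^2(1+\|G\|^2)\big).$$

Since $\mathbb E\mu_Q=\pi$, we obtain $\Psi(Q)=\pi\pi^\top+t\lambda^2\Pi+O(t^{3/2})$. So $Q$ is a barrier for all small $t>0$. Also $\mathrm{Acc}(Q)\to1/K$ as $t\downarrow0$. Lemma 3.1 completes the proof. $\square$

**Proof of Lemma 4.1.** The bound $2n/B$ follows from Chernoff's inequality. For the rest, condition on $z$ and treat the coloring as random.

The entries of $W^b$ are independent and centered, with variance at most $2/(nB)$. Apply (N1) with $t=B^{-1/2}$, using $B\log n=o(d)$ and the trivial bound $\|W^b\|\le n\kappa$. This shows that $H_W=B\max_b\|W^b\|^2$ has mean $O(1)$. When the bound $2n/B$ holds, we have $\|Y^b-W^b\|\le2\gamma/B$. Markov's inequality now gives the claim about $H$.

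For the last claim it suffices to show that $\mathbb E\Delta\to0$. Fix $\varepsilon\in(0,1)$ and $x\in[-1,1]^n$, and write $c(ij)$ for the color of $ij$. Then

$$\nu_i(W,x)^2=\sum_jW_{ij}^2x_j^2+\sum_{j\ne j'}W_{ij}W_{ij'}x_jx_{j'}1_{c(ij)=c(ij')}.$$

The first sum has mean at most $\|x\|^2/n+O(\kappa)$ and variance $O(\kappa^2)$. The second has mean zero and variance $O(1/B)$. Call $i$ *bad* for $x$ if $\nu_i(W,x)>\|x\|/\sqrt n+\varepsilon$. By Chebyshev's inequality, this has probability at most some $\delta_n\to0$, uniformly in $i$, $x$ and $z$.

Finner's inequality (Finner, 1992) says that if each of a family of independent variables affects at most two of the events $E_i$, then $\Pr(\bigcap E_i)\le\prod\Pr(E_i)^{1/2}$. Here each pair affects only its two endpoints. So the probability that at least $\varepsilon n$ vertices are bad for $x$ is at most $2^n\delta_n^{\varepsilon n/2}$.

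Take a grid of at most $(3/\varepsilon)^n$ points that is $\varepsilon$-dense in the cube in the maximum norm. With probability $1-o(1)$, every grid point has fewer than $\varepsilon n$ bad vertices. For every $x$ we have $\sum_i\nu_i(W,x)^2\le H_W\|x\|^2$. On the preceding event, Cauchy–Schwarz therefore gives

$$\Delta\le\varepsilon+\sqrt{\varepsilon H_W}+\varepsilon\big(\sqrt{H_W}+1\big).$$

Off that event, $\Delta\le\sqrt{H_W}$. Thus $\limsup\mathbb E\Delta=O(\sqrt\varepsilon)$, and $\varepsilon$ was arbitrary. $\square$

## REFERENCES

- [AMMM] *Approximate multi-matrix multiplication for streaming power iteration clustering.* LLNL-CONF-2011640.
- E. Abbe, C. Sandon. Proof of the achievability conjectures for the general stochastic block model. *Comm. Pure Appl. Math.*, 2018.
- J. Baik, G. Ben Arous, S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.*, 2005.
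- A. Bandeira, R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.*, 2016.
- J. Banks, C. Moore, J. Neeman, P. Netrapalli. Information-theoretic thresholds for community detection in sparse networks. *COLT*, 2016.
- M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*, 2011.
- F. Benaych-Georges, C. Bordenave, A. Knowles. Spectral radii of sparse random matrices. *Ann. Inst. H. Poincaré Probab. Statist.*, 2020.
- M. Celentano, A. Montanari, Y. Wu. The estimation error of general first order methods. *COLT*, 2020.
- A. Decelle, F. Krzakala, C. Moore, L. Zdeborová. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. *Phys. Rev. E*, 2011.
- R. Dudeja, D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. *Ann. Statist.*, 2024.
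- R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *Geom. Funct. Anal.*, 2018.
- H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.*, 1992.
- S. Garg, J. Hastings, C. Pabbaraju, V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770, 2026.
- S. Hopkins, D. Steurer. Efficient Bayesian estimation from few samples: community detection and related problems. *FOCS*, 2017.
- P. Kacham, D. Woodruff. Lower bounds on adaptive sensing for matrix recovery. *NeurIPS*, 2023.
- T. Lesieur, F. Krzakala, L. Zdeborová. Constrained low-rank matrix estimation: phase transitions, approximate message passing and applications. *J. Stat. Mech.*, 2017.
- D. McLeish. Dependent central limit theorems and invariance principles. *Ann. Probab.*, 1974.
- A. Montanari, A. Wein. Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. *Probab. Theory Related Fields*, 2025.
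- A. Montanari, Y. Wu. Statistically optimal first-order algorithms: a proof via orthogonalization. *Inf. Inference*, 2024.
- C. S. Mukherjee, J. Zhang. Detecting hidden communities by power iterations with connections to vanilla spectral algorithms. *SODA*, 2024.
- M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.
- Y. Sohn, A. Wein. Sharp phase transitions in estimation with low-degree polynomials. *STOC*, 2025.
- R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.
- T. Wang, X. Zhong, Z. Fan. Universality of approximate message passing algorithms and tensor networks. *Ann. Appl. Probab.*, 2024.
- Y. Wu et al. Streaming belief propagation for community detection. *NeurIPS*, 2021.
- S.-Y. Yun, M. Lelarge, A. Proutiere. Streaming, memory limited algorithms for community detection. *NeurIPS*, 2014.
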